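# On Solving Gaussian Mixture Chance-Constrained Models with Linear Formulations of Logarithmic Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a linear chance constraint whose coefficient vector is a mixture of Gaussians. Dey, Mehrotra and Subramanyam approximate it to accuracy $\tau$ by nonconvex mixed-binary quadratic programs with $O(\sqrt{\log(1/\tau)/\tau})$ linear pieces. They prove convergence of the optimal values, without a rate, under a constraint qualification. We give inner and outer approximations that are mixed-integer *linear* and have $O(\log(1/\tau))$ variables and constraints, and we prove that this order is optimal. A version whose integer variables are all binary is larger by a factor $\log\log(1/\tau)$. An optimality tolerance $\hat\tau$ is reached with size $O(\log(1/\hat\tau))$ and without any constraint qualification. For fixed mixture weights, we also determine the threshold accuracy that separates polynomial-time solvability from NP-hardness.

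## 1. Introduction

A chance constraint asks that a random inequality hold with at least a prescribed probability. The model considered in this paper is

$$
Z^\star(\theta):=\min_{x\in\mathcal X}\ c^\top x\quad\text{s.t.}\quad p(x):=\mathbb P[\xi^\top x\le b]\ge\theta, \tag{1}
$$

where $\mathcal X\subset\mathbb R^n$ is compact, $\theta\in(0,1)$, and $\xi$ has the Gaussian mixture distribution $\sum_{k=1}^K w_k\,\mathcal N(\mu_k,\Sigma_k)$. We write $P(\theta):=\{x\in\mathcal X:p(x)\ge\theta\}$ and give infeasible problems the value $+\infty$. Of the four assumptions of Dey, Mehrotra and Subramanyam [9], we keep the following two throughout.

**Assumption 1.** Every $\Sigma_k$ is positive definite.

**Assumption 2.** If $b=0$, then $0\notin\mathcal X$.

Let $a_k(x):=b-\mu_k^\top x$ and $s_k(x):=\sqrt{x^\top\Sigma_kx}$. Conditioning on the component gives

$$
p(x)=\sum_{k=1}^K w_kp_k(x),\qquad p_k(x)=\Phi\!\left(\frac{a_k(x)}{s_k(x)}\right)\quad(x\ne0), \tag{2}
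$$

where $\Phi$ is the standard normal distribution function (CDF). At the origin, $p_k$ equals $1$ if $b\ge0$ and $0$ otherwise. If $b\neq0$, then $a_k(x)/s_k(x)\to\operatorname{sign}(b)\infty$ as $x\to0$. Hence $p$ is continuous on $\mathcal X$.

The approach of [9] replaces $\Phi$ by a piecewise linear (PWL) function and expresses the ratios in (2) through $2K$ nonconvex quadratic constraints. Theorem 1 of [9] shows that $O(\sqrt{\log(1/\tau)/\tau})$ breakpoints give accuracy $\tau$. Theorem 2 of [9] shows that, for each $\hat\tau>0$, some $\tau>0$ makes the solutions of these models $\hat\tau$-optimal. It assumes feasibility at all levels near $\theta$ and the linear independence constraint qualification (LICQ). It does not say how small $\tau$ must be, so it gives no bound on the model size in terms of $\hat\tau$.

### 1.1. Contributions

No choice of breakpoints can bring their number below order $\tau^{-1/2}$. We therefore do not list the pieces of an approximation. Our formulations compute the relevant piece from the binary digits of the argument. For a fixed instance, the resulting guarantees (Theorems 1–3) compare with [9] as follows.

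| | Models of [9] | This paper |
|---|---|---|
| Added constraints | nonconvex quadratic | linear |
| Size for accuracy $\tau$ | $O(\sqrt{\log(1/\tau)/\tau})$ | $O(\log(1/\tau))$, which is optimal |
| Size without general integer variables | the same | $O(\log(1/\tau)\log\log(1/\tau))$ |
| Size for $\hat\tau$-optimality | no bound | $O(\log(1/\hat\tau))$ |
| Condition for the outer model | LICQ | feasibility |
| Condition for the inner model | LICQ | a necessary and sufficient one |
| Gap under LICQ | $o(1)$ | $O(\tau)$ |

These results hold for all weights, means, covariances and levels $\theta$. They also allow discrete decision variables, a case that [9] leaves for future work.

A small formulation need not be easy to solve. Theorem 4 gives an explicit number $\tau^\star(w,\theta)$ such that accuracy $\tau$ is attainable in polynomial time for $\tau>\tau^\star$ and is NP-hard to attain for $\tau<\tau^\star$.

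### 1.2. Notation

We write $\phi=\Phi'$ and $[K]=\{1,\dots,K\}$. The norm $\|\cdot\|$ is Euclidean, and $e_1$ is the first unit vector. The *size* of a formulation is its number of variables plus its number of constraints, not counting the description of $\mathcal X$. We use the elementary bounds $\phi\le0.4$, $|\Phi''(z)|=|z|\phi(z)\le1/4$ and $z^2\phi(z)\le1/2$. For $z>0$ we also use $1-\Phi(z)\le\min\{e^{-z^2/2}/2,\ \phi(z)/z\}$.

## 2. Related Literature

Hu, Sun and Zhu [12] and Pang, Zhu and Hu [17] solve Gaussian mixture chance-constrained problems by branch-and-bound. Fathabad et al. [10] obtain conic approximations for proportional covariance matrices, which are asymptotically tight when $\theta\ge1-\frac12\min_kw_k$. Roy, Singh and Lisser [19] use the same condition on $\theta$ to derive convex bounds for elliptical mixtures. The work closest to ours is [9]. Its breakpoint bound is also the one used in the later distributionally robust extension [8].

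Compact formulations of nonlinear functions have their own literature. Logarithmic encodings [23] reduce the number of binary variables of a PWL model, but keep a continuous variable for each breakpoint. For the square function, Beach, Hildebrand and Huchette [2] obtain size $O(\log(1/\tau))$ from the sawtooth construction of Yarotsky [24]. For an analytic function on a fixed interval, ReLU networks of size $O(\log^2(1/\tau))$ are known [16], and they become mixed-binary models with one binary variable per neuron. Polylogarithmic size is thus within reach of existing tools. For $\Phi$, we obtain the optimal order of the size together with the optimal leading constant in the number of integer variables.

We borrow several ideas. Exact linearization of products with binary variables is classical [11]. Our mixed-binary formulation adapts the "bit-burst" evaluation of solutions of differential equations [7, 22]. Our second formulation evaluates a polynomial by division with remainder, in the spirit of an algorithm of Bshouty described in [15]. The lower bounds use the midpoint argument of Lubin, Vielma and Zadik [14]. The convergence rates rest on subanalytic geometry [20, 21] and on a standard perturbation argument [5]. The hardness proof follows the use of two-prover systems for quadratic programming and norm maximization [3, 6].

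## 3. Mixed-Integer Linear Formulations

In this section $0<\tau\le1/4$ and $\ell:=\log_2(1/\tau)$. A *digit variable* with $m$ digits is an expression $d=d_0+\sum_{i=1}^m d_i\beta_i$ with constants $d_i$ and binary variables $\beta_i$. If a variable $u$ satisfies $|u|\le U$, the linear constraints

$$
|v_i|\le U\beta_i,\qquad |u-v_i|\le U(1-\beta_i),\qquad i\in[m], \tag{3}
$$

hold exactly when $v_i=\beta_iu$ for all $i$. Then $du=d_0u+\sum_id_iv_i$. Such a product therefore costs size $O(m)$ and no new integer variable. Every product of variables in the formulations below is implemented in this way.

### 3.1. Approximation of the Normal CDF

**Definition 1.** A *$\tau$-formulation of $\Phi$ on $[-\bar z,\bar z]$* is a mixed-integer linear system in $z$, $\psi$ and auxiliary variables such that every $z\in[-\bar z,\bar z]$ extends to a solution, and every solution satisfies $|\psi-\Phi(z)|<\tau$.

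We give two such systems, which share their first part. Let $T$ be the least power of two with $T^2\ge2\ell$, so that $T\ge2$ and $T^2<8\ell$. Set

$$
m_0:=\log_2(4T^2),\qquad m:=\max\{m_0,\lceil\log_2(2T/\sqrt\tau)\rceil\},\qquad h:=2T\,2^{-m}\le\sqrt\tau .
$$

With binary variables $\beta_1,\dots,\beta_m,\gamma^+,\gamma^-$, impose

$$
\begin{gathered}
z=y+\rho+z^+-z^-,\qquad y=-T+2T\sum_{i=1}^m2^{-i}\beta_i,\qquad 0\le\rho\le h,\\
0\le z^\pm\le\bar z\gamma^\pm,\qquad -T+2T\gamma^+\le y+\rho\le T-2T\gamma^- .
\end{gathered} \tag{4}
$$

This system is solvable for every $z\in[-\bar z,\bar z]$, and it forces $y+\rho$ to be the projection of $z$ onto $[-T,T]$. The projection changes $\Phi$ by at most $1-\Phi(T)\le\tau/2$. Linearizing at $y$ adds an error of at most $h^2/8$. Thus

$$
|\Phi(z)-\Phi(y)-\phi(y)\rho|\le5\tau/8. \tag{5}
$$

It remains to compute $\Phi(y)+\phi(y)\rho$.

**A mixed-binary formulation.** We read the digits of $y$ in blocks of doubling length. A later block has more digits, but it moves the argument less and needs proportionally fewer Taylor terms. Let $m_j:=\min\{m,m_0+2^j-1\}$, and let $J$ be the least index with $m_J=m$. Define

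$$
y_j:=-T+2T\sum_{i\le m_j}2^{-i}\beta_i,\quad \delta_j:=y_{j+1}-y_j,\quad L:=\Big\lceil\log_2\frac{256(J+1)}{\tau}\Big\rceil,\quad D_j:=\lceil L/2^j\rceil .
$$

The first $m_0$ digits are handled by a table. For $v\in\{0,1\}^{m_0}$, let $\tilde\Phi_v$ and $\tilde\phi_v$ be rational approximations, with relative error at most $2^{4-L}$, of $\Phi$ and $\phi$ at $-T+2T\sum_i2^{-i}v_i$. Impose

$$
\begin{gathered}
\chi\ge0,\quad \sum_v\chi_v=1,\quad \sum_v\chi_vv=(\beta_1,\dots,\beta_{m_0}),\quad 0\le\rho_v\le h\chi_v,\quad \sum_v\rho_v=\rho,\\
F_0=\sum_v\tilde\Phi_v\chi_v,\qquad f_0=\sum_v\tilde\phi_v\chi_v,\qquad g_0=\sum_v\tilde\phi_v\rho_v .
\end{gathered} \tag{6}
$$

For $0\le j<J$, set $u_{j,-1}=0$ and $u_{j,0}=f_j$, and impose

$$
\begin{gathered}
(r+1)u_{j,r+1}=-\delta_j\,(y_ju_{j,r}+\delta_ju_{j,r-1}),\qquad 0\le r\le D_j-2,\\
f_{j+1}=\sum_{r=0}^{D_j-1}u_{j,r},\qquad F_{j+1}=F_j+\delta_j\sum_{r=0}^{D_j-1}\frac{u_{j,r}}{r+1}.
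\end{gathered} \tag{7}
$$

A second copy of the constraints that produce $f_{j+1}$ from $f_j$ produces $g_{j+1}$ from $g_j$. The output is $\psi=F_J+g_J$.

**A formulation with two general integer variables.** Write $y=-T+hd$, where $d=\sum_i2^{m-i}\beta_i\in\{0,\dots,2^m-1\}$. Let $A_0$ and $A_1$ be polynomials with dyadic rational coefficients that are within $\tau/8$ of $\Phi$ and $\phi$, respectively, on $[-T,T]$. Let $N$ be the least positive integer for which

$$
\pi_0(X):=NA_0(-T+hX),\qquad \pi_1(X):=N\tfrac{h^2}{4}A_1(-T+hX)
$$

have integer coefficients, and let $B:=3N+2^m$. In addition to (4), impose

$$
\begin{gathered}
\nu,q\in\mathbb Z,\qquad \nu\ge0,\qquad 0\le\rho-\tfrac{h^2}{4}\nu\le\tfrac{h^2}{4},\qquad -1\le\psi\le2,\\
\pi_0(B)+\pi_1(B)\,\nu=(B-d)\,q+N\psi .
\end{gathered} \tag{8}
$$

Here $\pi_0(B)$ and $\pi_1(B)$ are constants, so the only product is $dq$. Reduction modulo $B-d$ replaces the argument $B$ by $d$.

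**Theorem 1.** *Both systems are $\tau$-formulations of $\Phi$ on $[-\bar z,\bar z]$ with $\frac12\ell+O(\log\ell)$ integer variables. Moreover:*

*(a) The mixed-binary system has size $O(\ell\log\ell)$ and $O(\ell\log\ell)$ nonzero coefficients. Apart from $\bar z$, these can be chosen with $O(\ell)$ bits each.*

*(b) System (4), (8) has size $O(\ell)$. Apart from $\bar z$, its coefficients can be chosen with $O(\ell^3)$ bits each.*

*(c) If $\bar z\ge2$, every $\tau$-formulation has at least $\frac12\ell-4$ integer variables, even if arbitrary convex constraints are allowed. Every PWL function within $\tau$ of $\Phi$ has at least $1/(13\sqrt\tau)$ pieces.*

*Proof.* See Appendix A. ∎

**Remark.** The coefficients in (8) are too long for floating-point solvers, and the purpose of (8) is to settle the optimal size. In (7), the bound $U=5T=O(\sqrt\ell)$ is valid in every use of (3).

### 3.2. Outer and Inner Approximations

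Choose $\sigma>0$ such that $\max\{|a_k(x)|,s_k(x)\}\ge\sigma$ for all $x\in\mathcal X$ and $k\in[K]$. If $b=0$, this is possible by Assumption 2 and compactness. If $b\ne0$, the inequality $|b|\le|a_k(x)|+\|\Sigma_k^{-1/2}\mu_k\|s_k(x)$ shows that $\sigma=\min_k|b|/(1+\|\Sigma_k^{-1/2}\mu_k\|)$ works.

Next choose $R$ and $\Lambda$ such that $\mathcal X\subseteq[-R,R]^n$, $s_k(\cdot)\le\Lambda\|\cdot\|_\infty$ for all $k$, and $\Gamma:=\Lambda R/\sigma\ge1$. Put $\eta:=\sigma\tau/8$ and $M:=\lceil\log_2(16\Gamma/\tau)\rceil$. We introduce digit variables with $M$ digits each,

$$
\bar x_i\in-R+2R\,2^{-M}\{0,\dots,2^M-1\},\qquad \lambda_k\in\eta\,\{1,\dots,2^M\},
$$

and impose, for all $i\in[n]$ and $k\in[K]$,

$$
\begin{gathered}
x\in\mathcal X,\qquad 0\le x_i-\bar x_i\le2R\,2^{-M},\\
(\lambda_k-\eta)^2\le\sum_{j=1}^n\bar x_j(\Sigma_k\bar x)_j\le\lambda_k^2,\qquad \lambda_kz_k=a_k(x),\\
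(z_k,\psi_k)\text{ satisfies a }(\tau/4)\text{-formulation of }\Phi\text{ on }[-\bar z,\bar z].
\end{gathered} \tag{9}
$$

Here $\bar z:=(|b|+R\max_k\|\mu_k\|_1)/\eta$ bounds $|z_k|$. Each product in (9) has a digit variable as one factor and a bounded variable as the other, so (3) makes it linear.

Both models minimize $c^\top x$ subject to (9) and one further constraint:

$$
\text{MILP-O:}\quad\sum_kw_k\psi_k\ge\theta-\tau/2,\qquad\qquad \text{MILP-I:}\quad\sum_kw_k\psi_k\ge\theta+\tau/2 .
$$

Let $P^O$ and $P^I$ be the projections of their feasible sets onto $x$.

**Theorem 2.** *The models satisfy*

$$
P(\theta+\tau)\subseteq P^I\subseteq\{x\in\mathcal X:p(x)>\theta\}\subseteq P(\theta)\subseteq P^O\subseteq P(\theta-\tau). \tag{10}
$$

*They have $O((n+K)\log(\Gamma/\tau))$ integer variables. With the system of Theorem 1(b), their size is $O(Kn\log(\Gamma/\tau))$. With that of Theorem 1(a), they are mixed-binary and have size $O(Kn\log(\Gamma/\tau)+K\ell\log\ell)$. The implied constants are absolute. For rational data and parameters, their encoding length is polynomial.*

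*Proof.* See Appendix A. ∎

For fixed $K\ge2$ and $\tau\to0$, the next result shows that the order $n\log(1/\tau)$ cannot be improved.

**Proposition 1.** *For all $n\ge3$, $K\ge2$ and $\theta\in(0,1)$, there is an instance of (1) with the following property. Every mixed-integer convex formulation whose projection lies between $P(\theta+\tau)$ and $P(\theta-\tau)$ has at least $\frac{n-2}{2}\log_2(1/\tau)-O(1)$ integer variables as $\tau\to0$.*

*Proof.* See Appendix A. ∎

### 3.3. Optimality Guarantees without a Constraint Qualification

Let $Z^O(\tau)$ and $Z^I(\tau)$ be the optimal values of MILP-O and MILP-I. By (10),

$$
Z^\star(\theta-\tau)\le Z^O(\tau)\le Z^\star(\theta)\le Z^I(\tau)\le Z^\star(\theta+\tau). \tag{11}
$$

In this subsection $\mathcal X$ is semialgebraic. This covers polytopes, with or without integrality restrictions.

**Definition 2.** As in [9], a point $x\in\mathcal X$ is *$\hat\tau$-optimal* if $p(x)\ge\theta-\hat\tau$ and $|c^\top x-Z^\star(\theta)|\le\hat\tau$. We call the level $\theta$ *feasible* if $P(\theta)\neq\emptyset$. We call it *regular* if some optimal solution of (1) is a limit of points $x\in\mathcal X$ with $p(x)>\theta$.

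We use the structure $\mathbb R_{\rm an}$, which is the ordered real field expanded by the restrictions of analytic functions to compact boxes. It is o-minimal and polynomially bounded [20, 21]. In particular, a definable real function on an interval has finitely many discontinuities. Also, if $g$ is definable and $g(t)\to0$ as $t\downarrow0$, then $|g(t)|=O(t^\alpha)$ for some $\alpha>0$.

**Lemma 1.** *Let $\theta$ be feasible. There is $\alpha>0$ such that, as $t\downarrow0$:*

*(i) $Z^\star(\theta)-Z^\star(\theta-t)=O(t^\alpha)$;*

*(ii) if $\theta$ is regular, $Z^\star(\theta+t)-Z^\star(\theta)=O(t^\alpha)$.*

*Each compact subinterval of $(0,1)$ contains only finitely many feasible levels that are not regular.*

*Proof.* Fix $0<\theta_-<\theta<\theta_+<1$, and let $\tilde p:=\min\{\theta_+,\max\{\theta_-,p\}\}$ on $\mathcal X$. For small $r>0$, the set $\{x\in\mathcal X:\|x\|<r\}$ is empty if $b=0$, and $\tilde p$ is constant on it if $b\ne0$. On the rest of $\mathcal X$, the semialgebraic functions $a_k/s_k$ are bounded, so (2) uses $\Phi$ only on a compact interval. Hence $\tilde p$ is definable. For $\theta'\in(\theta_-,\theta_+)$ we have $P(\theta')=\{\tilde p\ge\theta'\}$. Therefore $Z^\star$ is definable on the feasible levels in this interval.

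By compactness and continuity, minimizers at level $\theta-t$ accumulate, as $t\downarrow0$, only at optimal solutions for level $\theta$. Thus $Z^\star$ is left-continuous at $\theta$, and (i) follows.

Suppose $\theta$ is regular, with $x^j$ converging to an optimal solution and $p(x^j)>\theta$. Then $\lim_{t\downarrow0}Z^\star(\theta+t)\le c^\top x^j$ for every $j$. So $Z^\star$ is right-continuous at $\theta$, and (ii) follows.

Conversely, if $Z^\star$ is right-continuous at $\theta$, minimizers at level $\theta+t$ accumulate at an optimal solution, so $\theta$ is regular. A feasible level in $(\theta_-,\theta_+)$ that is not regular is therefore either $\max_{\mathcal X}p$ or one of finitely many discontinuities. ∎

We can now state the strengthened form of [9, Theorem 2].

**Theorem 3.** *Let $\mathcal X$ be compact and semialgebraic, and let $\theta$ be feasible. There are constants $C,\alpha,\tau_0>0$, depending on the instance, such that the following hold for $0<\tau\le\tau_0$.*

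*(a) $0\le Z^\star(\theta)-Z^O(\tau)\le C\tau^\alpha$.*

*(b) If $\theta$ is regular, then $0\le Z^I(\tau)-Z^O(\tau)\le C\tau^\alpha$. Otherwise $Z^I(\tau)$ does not converge to $Z^\star(\theta)$ as $\tau\downarrow0$.*

*(c) Suppose $\mathcal X$ is convex, and each optimal $x^*$ with $p(x^*)=\theta$ admits $x'\in\mathcal X$ with $\nabla p(x^*)^\top(x'-x^*)>0$. Then $\theta$ is regular and one can take $\alpha=1$. This applies when $\mathcal X$ is a polytope and LICQ holds at all optimal solutions.*

*Consequently, as $\hat\tau\downarrow0$, there is a model MILP-O of size $O(\log(1/\hat\tau))$ all of whose optimal solutions are $\hat\tau$-optimal. If $\theta$ is regular, the same holds for MILP-I, whose solutions are feasible for (1).*

*Proof.* Part (a) and the first claim of (b) follow from (11) and Lemma 1. Suppose that $Z^I(\tau)\to Z^\star(\theta)$. Optimal solutions of MILP-I then accumulate at an optimal solution of (1), and they satisfy $p>\theta$ by (10). Hence $\theta$ is regular, which completes (b).

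For (c), we claim that each optimal $x^*$ has a neighborhood $\mathcal U$ in $\mathcal X$, a point $x'\in\mathcal X$ and numbers $\gamma>0$, $t_0\in(0,1]$ such that

$$
p(x+t(x'-x))\ge\min\{p(x),\theta\}+\gamma t\qquad(x\in\mathcal U,\ 0\le t\le t_0). \tag{12}
$$

If $p(x^*)>\theta$, this follows from continuity, with $x'=x^*$. If $p(x^*)=\theta$, then $x^*\ne0$ because $p(0)\in\{0,1\}$. So $p$ is smooth near $x^*$, and the hypothesis gives (12).

Finitely many of these neighborhoods cover the compact optimal set, so $\gamma$ and $t_0$ can be chosen uniformly. For small $\tau$, a minimizer at level $\theta-\tau$ lies in one of them. Applying (12) to it with $t=2\tau/\gamma$ produces a point of $P(\theta+\tau)$. Therefore

$$
Z^\star(\theta+\tau)-Z^\star(\theta-\tau)\le2\|c\|\operatorname{diam}(\mathcal X)\,\tau/\gamma .
$$

With (11), this gives $\alpha=1$, and regularity follows from (b).

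Under LICQ, at an optimal $x^*$ with $p(x^*)=\theta$ there is a vector $v$ orthogonal to the gradients of all active linear constraints with $\nabla p(x^*)^\top v=1$. Then $x'=x^*+tv$ satisfies the hypothesis of (c) for small $t>0$.

Finally, take $\tau=\min\{\tau_0,\hat\tau,(\hat\tau/C)^{1/\alpha}\}$. Then $\log(1/\tau)=O(\log(1/\hat\tau))$, and Theorem 2 gives the size and feasibility claims. ∎

## 4. The Accuracy Attainable in Polynomial Time

We say that an algorithm *$\tau$-solves* (1) if it either correctly reports $P(\theta)=\emptyset$ or returns $x\in P(\theta-\tau)$ with $c^\top x\le Z^\star(\theta)$. Solving an outer model of accuracy $\tau$ accomplishes this. With $w(S):=\sum_{k\in S}w_k$, define

$$
\tau^\star:=\min\Big\{\theta,\ \tfrac12\max\{w(S):S\subseteq[K],\ w(S)<2(1-\theta)\}\Big\}.
$$

**Theorem 4.** *Fix $K$, positive rational weights $w$ and a rational $\theta\in(0,1)$. Let the input be a rational polytope $\mathcal X$ and rational $c,b,\mu_k,\Sigma_k$.*

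*(a) For rational $\tau\in(\tau^\star,1)$, problem (1) can be $\tau$-solved in time polynomial in the input length and $1/(\tau-\tau^\star)$.*

*(b) For every fixed $\tau\in[0,\tau^\star)$, it is NP-hard to distinguish $P(\theta)\ne\emptyset$ from $P(\theta-\tau)=\emptyset$. In particular, $\tau$-solving (1) is NP-hard.*

*Proof.* See Appendix A. ∎

We have $\tau^\star=0$ exactly when $\theta\ge1-\frac12\min_kw_k$. Unless P = NP, the condition used in [10, 19] is therefore necessary and sufficient for a fully polynomial scheme in this sense. For example, the unequal ten-component weights in the experiments of [9] give $\tau^\star=0.0495$ at $\theta=0.95$. The accuracy $\tau=0.005$ used there lies in the hard range.

## 5. Conclusion

A Gaussian mixture chance constraint has inner and outer mixed-integer linear approximations of size $O(\log(1/\tau))$, and no smaller order is possible in general. The same order suffices for a given optimality tolerance, because a Hölder rate of convergence changes a logarithmic size only by a constant factor. The results are asymptotic, and we make no claim about solver performance at moderate accuracy. We leave open whether the factor $\log\log(1/\tau)$ is needed without general integer variables, and what happens at $\tau=\tau^\star$ in Theorem 4.

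## Appendix A. Proofs

**Proof of Theorem 1.** The two systems have $m+2$ and $m+4$ integer variables, and $m=\frac12\ell+O(\log\ell)$.

*Part (a): accuracy.* Put $\kappa:=2^{4-L}\le\tau/(16(J+1))$. A vertex of the cube is not a convex combination of other vertices. Hence (6) forces $\chi$ to be the indicator of $(\beta_1,\dots,\beta_{m_0})$. It follows that $F_0$ and $f_0$ approximate $\Phi(y_0)$ and $\phi(y_0)$ with relative error at most $\kappa$, and that $g_0=f_0\rho$. For fixed $\beta$, the map $f_j\mapsto f_{j+1}$ is linear, so $g_J=f_J\rho$.

Fix $j<J$. We have $|y_j|\le T$ and

$$
0\le T\delta_j\le2T^2\,2^{-m_j}=2^{-2^j}\le\tfrac12 .
$$

Consider the entire function

$$
E(t):=\frac{\phi(y_j+t)}{\phi(y_j)}=e^{-y_jt-t^2/2}=\sum_{r\ge0}E_rt^r .
$$

The equation $E'=-(y_j+t)E$ gives $(r+1)E_{r+1}=-(y_jE_r+E_{r-1})$, with $E_{-1}=0$ and $E_0=1$. Comparison with (7) shows that $u_{j,r}=f_jE_r\delta_j^r$. Writing $\hat E(t):=\sum_{r<D_j}E_rt^r$, we obtain

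$$
f_{j+1}=f_j\hat E(\delta_j),\qquad F_{j+1}-F_j=\int_0^{\delta_j}f_j\hat E(t)\,dt. \tag{13}
$$

On the complex circle $|t|=1/T$ we have $|E(t)|\le e^{9/8}<4$. Cauchy's estimate gives $|E_r|\le4T^r$. For $0\le t\le\delta_j$, it follows that

$$
|E(t)-\hat E(t)|\le8(T\delta_j)^{D_j}\le8\cdot2^{-L},\qquad E(t)\ge e^{-1/2-1/32}>\tfrac12 .
$$

Thus $\hat E(t)/E(t)\in[1-\kappa,1+\kappa]$. By induction on $j$ and (13),

$$
(1-\kappa)^{j+2}\le\frac{f_j\hat E(t)}{\phi(y_j+t)}\le(1+\kappa)^{j+2}\qquad(0\le t\le\delta_j,\ j<J).
$$

Both numbers $(1\pm\kappa)^{J+1}$ are within $\tau/8$ of $1$. Hence $F_0$, $F_{j+1}-F_j$ and $g_J$ approximate the nonnegative numbers $\Phi(y_0)$, $\Phi(y_{j+1})-\Phi(y_j)$ and $\phi(y)\rho$, each with relative error at most $\tau/8$. Since $y_J=y$, these numbers add up to $\Phi(y)+\phi(y)\rho\le2$. So $|\psi-\Phi(y)-\phi(y)\rho|\le\tau/4$, and (5) gives $|\psi-\Phi(z)|\le7\tau/8$.

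*Part (a): solvability and size.* The estimates above give $0<f_j\le1$ and $|u_{j,r}|\le4\cdot2^{-r}$. Every quantity multiplied by a digit variable in (7) is therefore at most $\max\{8,4T+1\}\le5T$ in absolute value. In the second copy these quantities are scaled by $\rho\le1$. So (3) with $U=5T$ excludes none of the values determined by $(\beta,\rho)$, and every solution of (4) extends to the whole system.

The table has $2^{m_0}<32\ell$ entries and contributes $O(\ell\log\ell)$ nonzero coefficients. Its values are at least $2^{-O(\ell)}$, so $O(\ell)$ bits suffice for each. Stage $j$ uses $O(D_j)$ products with at most $m_{j+1}$ digits each. We have $L=O(\ell)$, $2^J\le2m$, and $m_0,J=O(\log\ell)$. The size and the number of nonzero coefficients of all stages are therefore of order at most

$$
\sum_{j<J}(L2^{-j}+1)(m_0+2^{j+1})\le2Lm_0+2LJ+Jm_0+2^{J+1}=O(\ell\log\ell).
$$

*Part (b).* For each $\rho\in[0,h]$, the first line of (8) admits some $\nu$, and every such $\nu$ satisfies $h^2\nu/4\le h\le1$. Consider the integer $V:=\pi_0(d)+\pi_1(d)\nu$. Since $V/N=A_0(y)+A_1(y)h^2\nu/4$,

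$$
|V/N-\Phi(y)-\phi(y)\rho|\le\frac\tau8+\frac\tau8+0.4\,\frac{h^2}{4}<\frac{3\tau}8 .
$$

By (5), $|V/N-\Phi(z)|<\tau$. In particular, $V/N\in[-1,2]$.

The polynomials $\pi_0,\pi_1$ have integer coefficients, so

$$
\pi_0(B)+\pi_1(B)\nu\equiv V\pmod{B-d}.
$$

Hence $\psi=V/N$ solves (8) with an integer $q$. Conversely, in any solution of (8), $N\psi$ is an integer congruent to $V$ modulo $B-d$. Since $|N\psi-V|\le3N<B-d$, we get $\psi=V/N$. The bound $|q|\le|\pi_0(B)|+4|\pi_1(B)|/h+2N$ is valid for use in (3). There is only one product, so the size is $O(m)=O(\ell)$.

It remains to bound the coefficients. For $r\geq1$, the Maclaurin terms of degree $2r$ in $\phi$ and of degree $2r+1$ in $\Phi$ are at most $T(eT^2/(2r))^r$ in absolute value on $[-T,T]$. As $T^2<8\ell$, we may take for $A_0,A_1$ truncations of degree $O(\ell)$, with coefficients rounded to $O(\ell\log\ell)$ bits. The number $h$ is a power of two with $h\ge2^{-O(\ell)}$. So $N$, $B$ and the coefficients of $\pi_0,\pi_1$ have $O(\ell^2)$ bits, and $\pi_0(B),\pi_1(B)$ have $O(\ell^3)$ bits.

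*Part (c).* The interval $[-2,-1]$ contains at least $1/(13\sqrt\tau)$ points with mutual distances at least $13\sqrt\tau$. On this interval $\Phi''\ge2\phi(2)>1/10$. Any two of these points $z,z'$ therefore satisfy

$$
\frac{\Phi(z)+\Phi(z')}2-\Phi\Big(\frac{z+z'}2\Big)\ge\frac{(z-z')^2}{80}>2\tau. \tag{14}
$$

Hence no two of them lie in the same piece of a PWL function within $\tau$ of $\Phi$.

Now extend each point to a solution of a given $\tau$-formulation. If two of these solutions had integer variables that agree modulo 2, their average would also be a solution. By (14), it would violate $|\psi-\Phi(z)|<\tau$. The number of integer variables is thus at least $\log_2(1/(13\sqrt\tau))\ge\frac12\ell-4$. ∎

**Proof of Theorem 2.** The choice of $M$ gives $2^M\eta\ge2\Lambda R$. Given $x\in\mathcal X$, choose a grid point $\bar x$ satisfying the first line of (9). Since $s_k(\bar x)\le\Lambda R\le2^M\eta$, there is an admissible $\lambda_k$ with $\lambda_k-\eta\le s_k(\bar x)\le\lambda_k$. Then $z_k=a_k(x)/\lambda_k$ lies in $[-\bar z,\bar z]$. So every $x\in\mathcal X$ extends to a solution of (9).

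Now take any solution of (9). As $s_k$ is a norm, $|s_k(x)-s_k(\bar x)|\le2\Lambda R\,2^{-M}\le\eta$. Hence $|\lambda_k-s_k(x)|\le2\eta$. Write $a=a_k(x)$. For $s>0$ and $z=a/s$,

$$
\max\{|a|,s\}\,\Big|\frac{\partial}{\partial s}\Phi(a/s)\Big|=\max\{z^2,|z|\}\,\phi(z)\le\frac12 .
$$

For $s$ between $\lambda_k$ and $s_k(x)$ we have $\max\{|a|,s\}\ge\sigma-2\eta\ge\sigma/2$. Integration gives

$$
|\Phi(z_k)-p_k(x)|\le2\eta/\sigma=\tau/4 .
$$

This includes $x=0$, because then $b\ne0$ and $p_k(0)=\lim_{s\downarrow0}\Phi(b/s)$.

Together with $|\psi_k-\Phi(z_k)|<\tau/4$, this shows that every solution of (9) satisfies

$$
\Big|\sum_kw_k\psi_k-p(x)\Big|<\tau/2 .
$$

All inclusions in (10) follow.

Outside the $K$ formulations of $\Phi$, system (9) has $(n+K)M$ binary variables and $K(n+2)$ products with $M$ digits each. The bounds on size and encoding length follow from (3) and Theorem 1. ∎

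**Proof of Proposition 1.** It suffices to treat $K=2$, since a component can be split into identical copies. Let $\mathcal X=\{1\}\times[-2,2]^{n-1}$ and write $x=(1,y)$. Take $b=0$, $\Sigma_1=\Sigma_2=I$, $\mu_1=H_1e_1$ and $\mu_2=-H_2e_1$. Then $p(x)=g(\|x\|)$, where

$$
g(s)=w_1\Phi(-H_1/s)+w_2\Phi(H_2/s),\qquad s\in[1,2\sqrt n].
$$

Fix $H_1>0$ with $\Phi(-H_1/\sqrt2)<\theta$. For large $H_2$ there are unique positive weights with $g(\sqrt2)=\theta$. As $H_2\to\infty$, we have $w_1\to(1-\theta)/\Phi(H_1/\sqrt2)>0$. Since

$$
s^2g'(s)=w_1H_1\phi(H_1/s)-w_2H_2\phi(H_2/s),
$$

we can fix $H_2$ so large that $g'>0$ on $[1,2\sqrt n]$. As a function of $\|y\|^2$, $p$ then equals $\theta$ at $1$ and has derivative at least $1/C$ for some $C>0$.

For small $\tau$, the sphere $\|y\|^2=1+C\tau$ lies in $P(\theta+\tau)$. It has dimension $n-2$, so it contains $\Omega(\tau^{-(n-2)/2})$ points with mutual distances greater than $\sqrt{8C\tau}$. The midpoint of any two of them has $\|y\|^2<1-C\tau$ and lies outside $P(\theta-\tau)$. As in Theorem 1(c), solutions extending these points have integer parts that are pairwise distinct modulo 2. Taking logarithms gives the claim. ∎

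**Proof of Theorem 4.** *Part (a).* We enumerate probability levels for the individual components, in the spirit of the branching in [12]. Put $\Delta:=\tau-\tau^\star\in(0,1)$.

By [4, 13], for rational $\varepsilon\in(0,1)$ one can construct in polynomial time a rational polyhedron whose projection lies between the cones $\{\|u\|\le\lambda\}$ and $\{\|u\|\le(1+\varepsilon)\lambda\}$. Take a rational $LDL^\top$ factorization of $\Sigma_k$ and round down the square roots of the diagonal entries. This gives a rational matrix $G_k$ with $\|G_kx\|\le s_k(x)\le(1+\Delta/3)\|G_kx\|$. With $\varepsilon=\Delta/3$, we obtain projections of polyhedra $\mathcal L_k$ satisfying

$$
\{(x,\lambda):s_k(x)\le\lambda\}\subseteq\mathcal L_k\subseteq\{(x,\lambda):s_k(x)\le(1+\Delta)\lambda\}.
$$

Let $\mathcal T:=\{0,\Delta,2\Delta,\dots,\lceil\Delta^{-2}\rceil\Delta\}$. For each $I\subseteq[K]$ and $t\in\mathcal T^I$, compute $V(I,t):=\sum_{k\in I}w_k\Phi(t_k)$ to within $0.05\Delta$. If the computed value is at least $\theta-\tau^\star-0.45\Delta$, solve the linear program

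$$
\min\{c^\top x:\ x\in\mathcal X,\ \ (x,\lambda_k)\in\mathcal L_k,\ \ a_k(x)\ge t_k\lambda_k\ \ (k\in I)\}. \tag{15}
$$

Return the best solution found, or report $P(\theta)=\emptyset$ if there is none. For fixed $K$, the running time is as claimed.

Let $x$ be feasible for one of the programs solved. For $k\in I$, the bound $z\phi(z)\le1/4$ gives

$$
p_k(x)\ge\Phi\big(t_k/(1+\Delta)\big)\ge\Phi(t_k)-\tfrac14\ln(1+\Delta)\ge\Phi(t_k)-\Delta/4 .
$$

This also holds for $x=0$, since then $b\ge0$. Hence $p(x)\ge\theta-\tau^\star-0.75\Delta\ge\theta-\tau$.

Conversely, let $x\in P(\theta)$, $S:=\{k:a_k(x)<0\}$ and $I:=[K]\setminus S$. For $k\in S$ we have $p_k(x)<1/2$. It follows that $w(S)<2(1-\theta)$, and that

$$
\sum_{k\in I}w_kp_k(x)\ge\max\{0,\theta-w(S)/2\}\ge\theta-\tau^\star .
$$

For $k\in I$, let $t_k$ be the largest element of $\mathcal T$ with $t_ks_k(x)\le a_k(x)$. The bounds $\phi\le0.4$ and $1-\Phi(1/\Delta)\le0.4\Delta$ give $\Phi(t_k)\ge p_k(x)-0.4\Delta$. So the program (15) for $(I,t)$ is among those solved, and $x$ is feasible for it with $\lambda_k=s_k(x)$. This proves (a).

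*Part (b).* A Label Cover instance consists of a bipartite graph with edge set $\mathcal E$, a label set $[Q]$, and a map $\pi_e:[Q]\to[Q]$ for each edge $e=(u,v)$. A labeling satisfies $e$ if $\pi_e$ sends the label of $u$ to the label of $v$. For each $\delta>0$ there is a $Q$ for which it is NP-hard to distinguish the following cases [1, 18]:

- *Yes:* some labeling satisfies all edges.
- *No:* every labeling satisfies at most a fraction $\delta$ of the edges.

Let $\mathcal X\subseteq[0,1]^n$ consist of all $x=(1,y)$ in which $y$ assigns a probability vector $y_u\in\mathbb R^Q$ to each vertex $u$, subject to

$$
y_{v,j}=\sum_{i:\,\pi_e(i)=j}y_{u,i}\qquad\text{for all }e=(u,v)\in\mathcal E,\ j\in[Q].
$$

Define the positive semidefinite form $G(y):=|\mathcal E|^{-1}\sum_{(u,v)\in\mathcal E}\|y_v\|^2$. Labels drawn independently from $y$ satisfy the edge $(u,v)$ with probability $\|y_v\|^2$. Hence $G\le\delta$ on $\mathcal X$ in the No case. In the Yes case, a satisfying labeling gives a point of $\mathcal X$ with $G=1$.

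Let $S$ attain the maximum in the definition of $\tau^\star$, and put $W:=w(S)$. We claim that there is a rational $z_0>0$ with

$$
\theta-W/2<(1-W)\Phi(z_0)<\theta-\tau. \tag{16}
$$

If $\theta<1/2$, then $W=1$ and $\tau<\theta$, so any $z_0$ works. If $\theta\ge1/2$, then $(1-W)/2\le\theta-W/2<1-W$ and $\tau<W/2$. The claim follows because $(1-W)\Phi(z_0)$ ranges over $((1-W)/2,\,1-W)$ as $z_0$ ranges over $(0,\infty)$.

Take $\delta=\varepsilon^4$ for a rational $\varepsilon>0$, and set $b=0$. Define the components by

$$
\begin{aligned}
\mu_k&=\varepsilon e_1, & x^\top\Sigma_kx&=G(y)+\tfrac\delta n\|x\|^2 && (k\in S),\\
\mu_k&=-z_0e_1, & x^\top\Sigma_kx&=x_1^2+\tfrac\delta n\|x\|^2 && (k\notin S).
\end{aligned}
$$

Assumptions 1 and 2 hold, and $\|x\|^2\le n$ on $\mathcal X$. In the Yes case, some $x\in\mathcal X$ has

$$
p(x)\ge W\Phi(-\varepsilon)+(1-W)\Phi\big(z_0/\sqrt{1+\varepsilon^4}\big).
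$$

In the No case, every $x\in\mathcal X$ has

$$
p(x)\le W\Phi\big(-1/(\sqrt2\,\varepsilon)\big)+(1-W)\Phi(z_0).
$$

As $\varepsilon\downarrow0$, these bounds tend to $W/2+(1-W)\Phi(z_0)$ and $(1-W)\Phi(z_0)$, respectively. By (16), a sufficiently small $\varepsilon$, depending only on $w,\theta,\tau$, makes the first bound larger than $\theta$ and the second smaller than $\theta-\tau$. Then $P(\theta)\ne\emptyset$ in the Yes case and $P(\theta-\tau)=\emptyset$ in the No case. The reduction takes polynomial time. ∎
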